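# COS: A Capped Optimistic Share Scheme that Matches the Full-Information Oracle in Task Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—In incentivized task assignment, a server splits a payment among $N$ strategic clients in proportion to their quality-weighted work. The natural benchmark is an oracle that knows every quality exactly. We ask how accurately the server must know the qualities to earn as much as this oracle. A fixed accuracy is enough, and we determine it exactly. If all quality ratios are known within a factor $(N-1)^2/(N^2-3N+1)$, one explicit choice of weights matches or beats the oracle for every consistent quality profile. For every larger factor, this can be impossible. As a consequence, with $d$-dimensional contexts and noise level $\sigma$, the minimax regret of choosing the weights is $\tilde\Theta(Nd\sigma^2)$ at all long horizons. It does not grow with the horizon, and it needs no gap or context-diversity assumption. Using upper confidence bounds as weights can instead cost $\Omega(\sqrt T)$. We also determine exactly which power costs allow a fixed accuracy to suffice.**

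***Index Terms*—Task assignment, Tullock contest, online learning, bounded regret**

## I. Introduction

A crowdsourcing or advertising platform can motivate its workers by dividing a budget in proportion to quality-weighted work. The weights must be estimated, and errors matter because workers adjust their effort to the weights they are given. The OIC scheme of Ji, Cai, Chen and Zhang [1] uses upper confidence bounds (UCBs) as weights. It aims to approach the equilibrium of an oracle that uses the true qualities.

**Related work.** Two lines of research bear on this problem. The first is contest design. The clients play a Tullock contest, whose equilibrium is well understood [2], [3]. Franke *et al.* [4] find the optimal weights for a fully informed designer, and these generally differ from the unbiased weights that the oracle uses. Fu and Wu [5] treat the equilibrium shares as design variables, a device that we adopt.

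The second is learning with small regret. Optimism gives regret of order $\sqrt T$ [1], [6], and strong concavity can give polylogarithmic regret [7]. Known bounds that are independent of $T$ deteriorate as a gap closes. In [8], [9] this is the gap between the best and second-best actions. In satisficing bandits [10] it is the excess of the optimum over a known target.

However, these results do not say what it takes to match the oracle. Its value is unknown to the server, the weights form a continuum, and the advantage of the optimal weights vanishes when the clients are identical. One might therefore expect that matching the oracle requires ever more accurate estimates.

In this paper, we show that it does not. Our contributions are the following. (i) We find the exact accuracy at which the oracle can be matched, and attain it with Capped Optimistic Shares (COS). To our knowledge, this threshold has not been studied before. (ii) We give an online scheme whose expected allocation regret is bounded uniformly over horizons and instances, with a lower bound that matches up to logarithmic factors. (iii) For adaptively selected tasks, we show that with high probability the server falls short of the oracle in only a bounded number of rounds. (iv) We characterize the power costs for which a fixed accuracy suffices.

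Section II gives the model, Section III the scheme and its guarantees, and Section IV two worked examples. Section V concludes, and the appendices contain the proofs.

## II. Model and Problem Formulation

### A. Online Task Assignment Model

We follow [1]. There are $N\ge3$ clients with known unit costs $c_i>0$. Round $t$ has three steps.

1. A task with context $x_t\in\mathbb R^d$ and a payment $P_t>0$ are selected. Client $i$ has unknown mean quality $q_{i,t}=\langle x_t,\theta_i\rangle\in[q_{\min},q_{\max}]$, where $q_{\min}>0$.
2. The server posts weights $a_{i,t}>0$. The clients supply resources $r_{i,t}\ge0$ according to the resulting Nash equilibrium (NE).
3. Each client with $r_{i,t}>0$ yields an observation $y_{i,t}=q_{i,t}+\eta_{i,t}$. The noise is conditionally zero-mean and $\sigma$-subgaussian.

We assume $\|x_t\|\le L$ and $\|\theta_i\|\le S$, and the server knows these bounds, $\sigma$ and the quality range. Enlarging $\sigma$ if needed, we take $\sigma\ge q_{\max}$. We write
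$$\nu=\sigma/q_{\min},\qquad \iota=\log(N\nu+LS/\sigma),\qquad z_+=\max\{z,0\}.$$

### B. Utility Definitions

*1) Client's Utility:* Dropping the round index, client $i$ obtains $Pa_ir_i/\sum_ja_jr_j-c_ir_i$. For $v\in(0,\infty)^N$, define $X(v)>0$ and $p(v)$ by
$$p_i(v)=\big(1-X(v)/v_i\big)_+,\qquad \sum_ip_i(v)=1. \tag{1}$$
The unique NE [1, Theorems 1 and 2], [2] gives the clients payment shares $s=p(a_1/c_1,\dots,a_N/c_N)$, with
$$r_i=Ps_i(1-s_i)/c_i .$$
Client $i$ then earns $Ps_i^2\ge0$. Every probability vector $s$ with all $s_i<1$ is induced by the weights $a_i=c_i/(1-s_i)$, which do not involve the qualities. We call such an $s$ a *contest*.

*2) Server's Utility:* Let $v_i=q_i/c_i$ be the *efficiency* of client $i$. The server obtains $\gamma\log(1+\sum_iq_ir_i)-P$. At the NE this equals $\gamma\log(1+PF(s,v))-P$, where
$$F(s,v)=\sum_iv_is_i(1-s_i).$$
The oracle of [1] posts $a_i=q_i$, so its output per unit payment is $F(p(v),v)=X(v)$.

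The best contest [4] has output $X^*(v)=\max_sF(s,v)$. Its unique share vector is $s_i^*(v)=\frac12(1-\mu/v_i)_+$, where $\mu>0$ makes the shares sum to one.

### C. Objective

**Definition 1 (Safety and Spread).** *Let $U\subset(0,\infty)^N$ be nonempty and compact. A contest $s$ is safe for $U$ if $F(s,v)\ge X(v)$ for all $v\in U$. The spread of $U$ is*
$$\Gamma(U)=\max_{v,v'\in U}\ \max_{i,j}\ \frac{v_i'/v_j'}{v_i/v_j}.$$
*The width of a box $\prod_i[\ell_i,u_i]$ is $\max_i\log(u_i/\ell_i)$.*

The spread measures only the server's uncertainty. The clients themselves may be arbitrarily different. A box of width $\rho$ has spread at most $e^{2\rho}$.

The shortfall in round $t$ and the *allocation regrets* are
$$g_t=\gamma\log\frac{1+P_tX(v_t)}{1+P_tF(s_t,v_t)},\qquad R_T=\sum_{t\le T}g_t,\qquad R_T^+=\sum_{t\le T}(g_t)_+ .$$
We prove upper bounds for $R_T^+$, in which gains cannot offset losses, and lower bounds for $R_T$. We write $R_T^*$ for $R_T$ with $X^*$ in place of $X$.

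The server's total loss against the oracle is $R_T$ plus the loss from selecting tasks and payments. The regret analyzed in [1] values the selected task at the oracle's equilibrium, so it omits $R_T$. Our results concern $R_T$. Task selection remains a bandit problem with its own cost.

## III. COS: Capped Optimistic Share Scheme

We solve two sub-problems.

**P1: Safe shares under bounded uncertainty.** Given $U$, find a safe contest (Section III-A).

**P2: Online share selection.** Learn suitable sets $U$ at bounded total cost (Section III-B).

### A. Safe Shares under Bounded Uncertainty

Algorithm 1 offers each client the largest share that the oracle might give it. It then imposes a common cap so that the shares sum to one, as in max-min fair division.

> **Algorithm 1** Capped optimistic shares
>
> 1. **Input:** a compact set $U$ of efficiency profiles.
> 2. Set $\bar p_i\leftarrow\max_{v\in U}p_i(v)$ for each $i$.
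> 3. Find the smallest $h$ with $\sum_i\min\{\bar p_i,h\}=1$.
> 4. **Output:** $s_i=\min\{\bar p_i,h\}$.

Since $\sum_i\bar p_i\ge1$ and $\bar p_i<1$, the cap exists and $1/N\le h<1$. By (1), $p_i$ is nonincreasing in each ratio $v_j/v_i$. For a box, we therefore have $\bar p_i=p_i(u_i,\ell_{-i})$, which takes one NE computation.

**Theorem 1 (Exact Accuracy Threshold).** *Let*
$$\Gamma_N=\frac{(N-1)^2}{N^2-3N+1}.$$

*(a) For every $U$ and every $v\in U$, the output of Algorithm 1 satisfies*
$$F(s,v)\ge\min\{1,\Gamma_N/\Gamma(U)\}\,X(v).$$
*In particular, it is safe whenever $\Gamma(U)\le\Gamma_N$.*

*(b) For every $\Gamma>\Gamma_N$, some box of spread $\Gamma$ has no safe contest. This remains true if the server may randomize and safety is required only in expectation.*

Thus $\Gamma_3=4$, $\Gamma_4=9/5$, and $\Gamma_N=1+1/N+O(N^{-2})$.

*Proof sketch:* Among the oracle's participants, only capped clients can lose share. A convexity argument shows that this leveling costs no output. Some share may also go to clients whom the oracle excludes. They are less productive, but their competition makes the others work more per unit of pay. The two effects balance in the worst case at $\Gamma_N$. See Appendix A.

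### B. Online Share Selection

The online scheme has three components.

*1) Confidence box:* With $\lambda=\sigma^2/S^2$, let
$$V_t=\lambda I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \hat\theta_{i,t}=V_t^{-1}\sum_{\tau<t}x_\tau y_{i,\tau},\qquad w_t=\|x_t\|_{V_t^{-1}}.$$
Put $\bar w_t=\min\{w_t,1\}$ and
$$b_t=\sigma w_t\Big(1+\sqrt{2\log(2N/\bar w_t^3)}\Big).$$
The $i$-th side of the box $B_t$ is obtained by clipping the endpoints $\langle x_t,\hat\theta_{i,t}\rangle\pm b_t$ to $[q_{\min},q_{\max}]$ and dividing by $c_i$. As in [10], the confidence level depends on the information collected rather than on the time.

*2) Safe improvement:* We replace the output of Algorithm 1 by a contest that is at least as good throughout $B_t$ and is optimal at one point of $B_t$. This follows the idea of robust baseline improvement [11]. It lets the server also compete with $X^*$.

*3) Vanishing exploration:* A summable amount of share is divided equally, so that every client is observed.

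> **Algorithm 2** COS, at round $t$
>
> 1. Form $B_t$ and compute $s_t^0$ by applying Algorithm 1 to it.
> 2. Let $\tilde v_t$ minimize the convex function $X^*(v)-F(s_t^0,v)$ over $B_t$.
> 3. Set $s_t\leftarrow(1-\epsilon_t)s^*(\tilde v_t)+\epsilon_t\mathbf 1/N$, where $\epsilon_t=(t+1)^{-2}$.
> 4. Post $a_{i,t}=c_i/(1-s_{i,t})$ and record the observations.

### C. Performance Analysis

All implied constants in this subsection are absolute.

**Theorem 2 (Horizon-free Regret Upper Bound).** *For every context sequence fixed in advance, all payments and all $T$, Algorithm 2 satisfies*
$$\mathbb E R_T^+=O(\gamma Nd\nu^2\iota^2),\qquad \mathbb ER_T^*=O\big(\gamma Nd\nu^2(\iota+\log T)^3\big).$$

*Proof sketch:* By Theorem 1, a correct box of width at most $1/(2N)$ causes no shortfall. Only boundedly many boxes are wider, and the probabilities of incorrect boxes are summable. See Appendix B.

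**Theorem 3 (Regret Lower Bound).** *Let $N\ge12$, $d\ge2$, $\sigma\ge3/2$ and $T\ge dN^2\sigma^2$. Take $c_i=P_t=L=1$, $S=\frac32\sqrt d$, qualities in $[\frac12,\frac32]$, and independent Gaussian noise of variance $\sigma^2$. There are a fixed context sequence and a prior on $(\theta_i)$ under which every algorithm satisfies*
$$\mathbb ER_T\ge\frac{\gamma N(d-1)\sigma^2}{2000},\qquad \mathbb E\,\#\{t\le T:g_t>0\}\ge\frac{N^2(d-1)\sigma^2}{20000}.$$
*This holds even if all clients are observed in every round.*

The proof is in Appendix C. On this class, the minimax allocation regret is therefore $\tilde\Theta(\gamma Nd\sigma^2)$, and the hidden logarithms do not involve $T$.

Theorem 2 uses the convention of [1] that any positive workload yields a full observation. The following variant learns only from rounds with equal shares, and it permits adaptive task selection. It uses the data selection idea of [9].

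Fix $\delta\in(0,1)$ and a sufficiently small absolute constant $c_0>0$. Put
$$d_\delta=d+\log(1/\delta),\qquad \iota_\delta=\iota+\log d_\delta,\qquad w_0=\frac{c_0}{N\nu\sqrt{d_\delta\iota_\delta}}.$$
Compute $V_t$, $\hat\theta_{i,t}$ and $w_t$ from the recorded rounds only. If $w_t\ge w_0$, use equal shares and record the round. Otherwise, use Algorithm 1 on the box with $b_t=q_{\min}/(4N)$ and record nothing.

**Theorem 4 (Bounded Number of Shortfalls).** *Let tasks and payments depend arbitrarily on the past. With probability at least $1-\delta$, this variant earns at least the oracle's utility for the same task and payment in all but $O(N^2\nu^2d\,d_\delta\,\iota_\delta^2)$ rounds of an infinite horizon.*

The proof is in Appendix D. By Theorem 3, a count of order $N^2$ is unavoidable in expectation.

### D. The Role of Linear Costs

Suppose that client $i$ instead incurs the cost $c_ir_i^\alpha$, with $\alpha>1$. Define its efficiency as $v_i=q_i(\alpha c_i)^{-1/\alpha}$. A contest is again safe for a set if its equilibrium output is at least the oracle's throughout that set.

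**Theorem 5 (Power Costs).** *Fix $0<\ell<u$. There exists $\rho>0$ such that every box in $[\ell,u]^N$ of width at most $\rho$ has a safe contest if and only if*
$$(1-1/\alpha)(N-2)^2<2.$$

The proof is in Appendix E. With three clients, a fixed accuracy suffices for every exponent. With many clients, it suffices only for costs very close to the linear costs of [1].

## IV. Examples

Both examples are computed exactly.

### A. Verification at the Threshold

Let $N=3$ and $U=[1,2]^2\times[\frac12,1]$, which has spread $\Gamma_3=4$. Then $\bar p=(\frac23,\frac23,\frac13)$, so Algorithm 1 returns equal shares.

| $v$ | Oracle's shares | Oracle's output | Output of Algorithm 1 |
|---|---|---|---|
| $(1,1,1)$ | $(1/3,1/3,1/3)$ | $2/3$ | $2/3$ |
| $(2,1,1)$ | $(3/5,1/5,1/5)$ | $4/5$ | $8/9$ |
| $(2,1,1/2)$ | $(2/3,1/3,0)$ | $2/3$ | $7/9$ |
| $(2,2,1/2)$ | $(1/2,1/2,0)$ | $1$ | $1$ |

The oracle changes both its shares and its participants, yet it never beats one fixed contest.

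### B. Comparison with UCB Weights

Take one task with $x_t=1$, no noise, $\gamma=5$, $q=(\frac12,1,1)$ and $c=(\frac14,1,1)$. Then $v=(2,1,1)$ and $X=4/5$.

Under OIC, all three clients participate in every round and the payment is at least $15/4$. By [1, Eq. (10)], its weights after $k\ge1$ rounds are proportional to $q_i+e_k$, for a common bonus $e_k\ge\sqrt{\lambda/k}$. The shares are $(1-2z,z,z)$ with $z=(1+e_k)/(5+9e_k)<1/5$. Hence $F=6z-10z^2$, and
$$X-F\ge2\Big(\frac15-z\Big)=\frac{8e_k}{5(5+9e_k)}.$$
For any fixed regularizer $\lambda>0$, OIC thus has $R_T=\Omega(\sqrt T)$. COS has $\mathbb ER_T^+=O(1)$ on the same instance.

## V. Conclusion

A server can match the full-information oracle without converging to the oracle's equilibrium. It suffices to know the quality ratios within the factor $\Gamma_N$, and no larger factor always suffices. Learning how to divide the work therefore has a bounded total cost, which we determined up to logarithmic factors. For the number of rounds with a shortfall, a gap between $d$ and $d^2$ remains open.

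## References

[1] J. Ji, K. Cai, Z. Chen, and J. Zhang, "OIC: An online incentivized and context-aware scheme for task assignment."

[2] D. Yang, G. Xue, X. Fang, and J. Tang, "Incentive mechanisms for crowdsensing: Crowdsourcing with smartphones," *IEEE/ACM Transactions on Networking*, vol. 24, no. 3, pp. 1732–1744, 2016.

[3] F. Szidarovszky and K. Okuguchi, "On the existence and uniqueness of pure Nash equilibrium in rent-seeking games," *Games and Economic Behavior*, vol. 18, pp. 135–140, 1997.

[4] J. Franke, C. Kanzow, W. Leininger, and A. Schwartz, "Effort maximization in asymmetric contest games with heterogeneous contestants," *Economic Theory*, vol. 52, pp. 589–630, 2013.

[5] Q. Fu and Z. Wu, "On the optimal design of biased contests," *Theoretical Economics*, vol. 15, pp. 1435–1470, 2020.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NeurIPS*, 2011.

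[7] Q. Berthet and V. Perchet, "Fast rates for bandit optimization with upper-confidence Frank-Wolfe," in *NeurIPS*, 2017.

[8] M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta, "Leveraging good representations in linear contextual bandits," in *ICML*, 2021.

[9] W. Zhang, J. He, Z. Fan, and Q. Gu, "On the interplay between misspecification and sub-optimality gap in linear contextual bandits," in *ICML*, 2023.

[10] Q. Feng, T. Ma, and R. Zhu, "Satisficing regret minimization in bandits: Constant rate and light-tailed distribution," arXiv:2406.06802.

[11] M. Petrik, M. Ghavamzadeh, and Y. Chow, "Safe policy improvement by minimizing robust baseline regret," in *NeurIPS*, 2016.

## Appendix A: Proof of Theorem 1

Put $\varepsilon=N/(N-1)^2\in(0,1)$, so that $1/\Gamma_N=1-\varepsilon$.

**Proof of (a).** Fix $v\in U$, and write $X=X(v)$, $p=p(v)$ and $\Gamma=\Gamma(U)$. Define
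$$A=\{i:p_i>0\},\qquad D=\{i\notin A:s_i>0\},\qquad z=\sum_{i\in D}s_i,$$
and let $n=|A|\ge2$ and $m=|D|$. By (1), $\sum_{j\in A}X/v_j=n-1$. Since all shares are at most $h$, we also have $nh\ge1-z$.

*Step 1: The oracle's participants.* For $i\in A$, let $\delta_i=p_i-s_i$, so that $\sum_{i\in A}\delta_i=z$. Using $v_i/X=1/(1-p_i)$,
$$\frac{v_is_i(1-s_i)}X=s_i+\frac{s_i\delta_i}{1-s_i-\delta_i}\ \ge\ s_i+\frac{h\delta_i}{1-h-\delta_i}.$$
If $s_i=h$, this is an equality. Otherwise $s_i=\bar p_i\ge p_i$, so $\delta_i\le0$, and the inequality holds because $x/(1-x-\delta_i)$ increases on $[0,h]$. In both cases $\delta_i<1-h$.

The function $\delta\mapsto h\delta/(1-h-\delta)$ is convex for $\delta<1-h$. Jensen's inequality and $h+z/n\ge1/n$ give
$$\sum_{i\in A}\frac{v_is_i(1-s_i)}X\ \ge\ 1-z+\frac{hz}{1-h-z/n}\ \ge\ 1-z+\frac{znh}{n-1}. \tag{2}$$
If $D$ is empty, then $z=0$ and we are done. Assume from now on that $m\ge1$, so $n\le N-1$.

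*Step 2: The additional participants.* Let $i\in D$, and choose $v'\in U$ with $p_i(v')=\bar p_i\ge s_i>0$. For $j\in A$,
$$\frac{X(v')}{v_j'}=(1-\bar p_i)\frac{v_i'}{v_j'}\le\Gamma(1-s_i)\frac{v_i}{v_j}.$$
Therefore
$$1-s_i\ \ge\ \sum_{j\in A}p_j(v')\ \ge\ n-\Gamma(n-1)\frac{(1-s_i)v_i}X .$$
Equivalently, $(1-s_i)v_i/X\ge(n-1+s_i)/(\Gamma(n-1))$. Put $y=z/m$. Multiplying by $s_i$, summing, and using $\sum_{i\in D}s_i^2\ge zy$, we obtain
$$\sum_{i\in D}\frac{v_is_i(1-s_i)}X\ \ge\ \frac z\Gamma\cdot\frac{n-1+y}{n-1}. \tag{3}$$

*Step 3: The balance.* The right sides of (2) and (3) are nonnegative. Their sum is therefore at least $\min\{1,\Gamma_N/\Gamma\}$ times its value with $\Gamma$ replaced by $\Gamma_N$. That value is at least one provided that
$$nh+(1-\varepsilon)y\ge(n-1)\varepsilon. \tag{4}$$

We claim that the left side of (4) is at least $(n+1-\varepsilon)/N$. If $y\ge1/N$, this follows from $h\ge1/N$. If $y<1/N$, it follows from $n+m\le N$ and
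$$nh\ge1-my\ge\frac nN+m\Big(\frac1N-y\Big)\ge\frac nN+(1-\varepsilon)\Big(\frac1N-y\Big).$$

It remains to check that $n+1\ge\varepsilon\,(N(n-1)+1)$. Equality holds at $n=N-1$. As a function of $n$, the right side has slope $\varepsilon N>1$, so the inequality holds for all $n\le N-1$. This proves (4).

**Proof of (b).** The box $[1,\sqrt\Gamma]^{N-1}\times[1/\sqrt\Gamma,1]$ has spread $\Gamma$. It contains $\mathbf 1$ and a multiple of $v'=(1,\dots,1,1/\Gamma)$. Both $F(s,\cdot)$ and $X$ are homogeneous of degree one, so a safe contest must also be safe at $v'$.

We have $X(\mathbf 1)=1-1/N$ and $F(s,\mathbf 1)=1-\|s\|^2$. Safety at $\mathbf 1$, even in expectation, thus forces $s=\mathbf 1/N$ almost surely.

By (1), $X(v')\ge(N-2)/(N-1)$. However, $1/\Gamma<1-\varepsilon$ gives
$$F(\mathbf 1/N,v')=\frac{N-1}{N^2}\Big(N-1+\frac1\Gamma\Big)<\frac{N-1}{N^2}(N-\varepsilon)=\frac{N-2}{N-1}.\qquad\square$$

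## Appendix B: Proof of Theorem 2

Throughout, $C$ denotes absolute constants. If $v$ and $\tilde v$ differ by at most a factor $\Lambda$ in every coordinate, then
$$X^*(v)\le\Lambda X^*(\tilde v)\le\Lambda^2F(s^*(\tilde v),v). \tag{5}$$
We first bound the loss in a single round.

**Lemma 1.** *Let $B$ be a box of width $\rho$, and let $s^0$ be the output of Algorithm 1 on $B$. Let $\tilde v$ minimize $X^*(v)-F(s^0,v)$ over $B$, and put $\tilde s=s^*(\tilde v)$. For all $v\in B$,*
$$\log\frac{X(v)}{F(\tilde s,v)}\le\Big(2\rho-\frac1N\Big)_+,\qquad \log\frac{X^*(v)}{F(\tilde s,v)}\le3N\rho^2.$$

*Proof.* The maximizer $s^*$ is unique, so by Danskin's theorem $X^*$ is differentiable at $\tilde v$, with gradient $(\tilde s_i(1-\tilde s_i))_i$. The first-order condition for $\tilde v$ reads
$$F(\tilde s,v)-F(s^0,v)\ge F(\tilde s,\tilde v)-F(s^0,\tilde v)\qquad(v\in B),$$
and the right side is nonnegative. The first claim follows from Theorem 1, since $\Gamma(B)\le e^{2\rho}$ and $\log\Gamma_N\ge N/(N-1)^2>1/N$.

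For the second claim, let $e=s^*(v)-\tilde s$ and $\Lambda=e^\rho$. Optimality of $\tilde s$ for the quadratic $F(\cdot,\tilde v)$ gives $F(s^*(v),\tilde v)-F(\tilde s,\tilde v)\le-\sum_i\tilde v_ie_i^2$. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$,
$$X^*(v)-F(\tilde s,v)\le\sum_i\big(|v_i-\tilde v_i||e_i|-\tilde v_ie_i^2\big)\le\frac{N(\Lambda-1)^2}4\max_i\tilde v_i .$$
Also, $F(\tilde s,v)\ge X^*(\tilde v)/\Lambda\ge\max_i\tilde v_i/(4\Lambda)$. The logarithm in question is thus at most $N\Lambda(\Lambda-1)^2$, which is at most $3N\rho^2$ for $\rho\le1/2$. For $\rho>1/2$, (5) bounds it by $2\rho\le3N\rho^2$. $\square$

Next we count the uncertain rounds. This is a standard elliptical potential argument; see [6], [9].

**Lemma 2.** *Let $0<w\le1$, and suppose that every round with $w_t\ge w$ is recorded. The number of such rounds is at most $4dw^{-2}\log\big(1+4L^2/(\lambda w^2)\big)$.*

*Proof.* Take the first $k$ such rounds, and build a design matrix $W$ from $\lambda I$ and these rounds alone. Omitting the other rounds only increases the norms $w_t$. The matrix determinant lemma and the AM–GM inequality give
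$$(1+w^2)^k\le\det(W/\lambda)\le\big(1+kL^2/(\lambda d)\big)^d.$$
With $y=kw^2/d$ and $H=L^2/(\lambda w^2)$, this implies $y/2\le\log(1+yH)\le y/4+\log(1+4H)$. $\square$

*Proof of Theorem 2.* Every client is observed in every round, so $V_t$ and $w_t$ are deterministic. We have
$$\langle x_t,\hat\theta_{i,t}-\theta_i\rangle=\sum_{\tau<t}(x_t^\top V_t^{-1}x_\tau)\eta_{i,\tau}-\lambda x_t^\top V_t^{-1}\theta_i .$$
The sum is $\sigma w_t$-subgaussian, and the last term has absolute value at most $\sqrt\lambda Sw_t=\sigma w_t$. A union bound over the clients gives $\Pr(v_t\notin B_t)\le\bar w_t^3$.

Even when $v_t\notin B_t$, (5) bounds both logarithms in Lemma 1 by $2\log(q_{\max}/q_{\min})\le2\nu$.

By concavity, exploration multiplies the output by at least $1-\epsilon_t$, and $\prod_t(1-\epsilon_t)=1/2$. Moreover, $(1+PX)/(1+PF)\le\max\{1,X/F\}$. Writing $\rho_t$ for the width of $B_t$, we obtain
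$$\frac{\mathbb ER_T^+}{\gamma}\le\log2+2\nu\sum_{t\le T}\bar w_t^3+\mathbb E\sum_{t\le T}\Big(2\rho_t-\frac1N\Big)_+ . \tag{6}$$
The same bound holds for $R_T^*$, with $3N\rho_t^2$ in the last sum.

For $j\ge0$, let class $j$ consist of the rounds with $2^{-j-1}<\bar w_t\le2^{-j}$. By Lemma 2, it has at most $Cd4^j(\iota+j)$ rounds. Each of them satisfies
$$\rho_t\le\min\{\nu,\,2b_t/q_{\min}\}\le C\nu2^{-j}\sqrt{\iota+j}.$$
Summing over the classes gives $\sum_t\bar w_t^3\le Cd\iota$.

Class $j$ contributes to the last sum in (6) only if $2^j\le CN\nu\sqrt{\iota+j}$. This forces $j\le C\iota$, and hence $2^j\le CN\nu\sqrt\iota$. The contribution of such a class is at most $Cd\nu\iota^{3/2}2^j$. Summing the geometric series gives $CNd\nu^2\iota^2$, which proves the first bound.

For $R_T^*$, each class with $j\le\log_2T$ contributes at most $CNd\nu^2(\iota+j)^2$. Every remaining round contributes at most $CN\nu^2\iota/T$. This proves the second bound. $\square$

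## Appendix C: Proof of Theorem 3

Form $n=\lfloor N/2\rfloor$ pairs of clients. Put $\Delta=3/n\le\min\{1/2,9/N\}$ and $T_0=\lceil\sigma^2/(24\Delta^2)\rceil$.

For each coordinate $k<d$ and each pair, draw an independent uniform sign $\zeta$. Set the $k$-th coordinates of the pair's parameters to $1+\Delta\zeta$ and $1-\Delta\zeta$. All other parameter entries equal one. Present each of the first $d-1$ basis vectors for $T_0$ rounds, and then present the last basis vector forever.

The first phase ends by time $T$. In the second phase $v_t=\mathbf 1$, so $g_t\ge0$ for every contest.

Fix a round of the first phase whose context has appeared $\tau<T_0$ times before. Write $v=\mathbf 1+\Delta\xi$. Exactly $n$ clients have efficiency $1+\Delta$, so (1) gives
$$X(v)\ge(1+\Delta)(1-1/n)\ge1+\Delta/2. \tag{7}$$

Let $M$ be the conditional mean of $\xi$ given all past observations and the algorithm's randomness. Each sign has been observed $2\tau$ times. Its posterior mean is $\tanh(\omega\zeta+\sqrt\omega Z)$, where $\omega=2\tau\Delta^2/\sigma^2$ and $Z$ is standard normal. Since $\tanh$ is odd and 1-Lipschitz, every paired client has
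$$\mathbb EM_i^2=\mathbb E[\xi_iM_i]=\mathbb E\tanh(\omega+\sqrt\omega Z)\le\omega .$$
Hence $\mathbb E\|M\|^2\le2n\omega=12\tau\Delta/\sigma^2\le1/(2\Delta)$.

Let $s$ be the algorithm's contest. Set $s^\circ=s$ if $\|s\|^2\le2\Delta$, and $s^\circ=0$ otherwise. Define
$$G=\Delta\langle s^\circ,\xi\rangle-\tfrac12\|s^\circ\|^2\ \ge\ -2\Delta.$$
Since $v_i\ge1/2$ and $|\langle s,\xi\rangle|\le1$,
$$F(s,v)\le1+\Delta\langle s,\xi\rangle-\tfrac12\|s\|^2\le1+G.$$
Conditioning on the past and completing the square gives
$$\mathbb EG=\mathbb E\big[\Delta\langle s^\circ,M\rangle-\tfrac12\|s^\circ\|^2\big]\le\tfrac12\Delta^2\,\mathbb E\|M\|^2\le\Delta/4 .$$

By (7) and Jensen's inequality,
$$\mathbb Eg_t\ge\gamma\log\frac{2+\Delta/2}{2+\Delta/4}\ge\frac{\gamma\Delta}9 .$$
Markov's inequality for $G+2\Delta$ gives $\Pr(G\ge\Delta/2)\le9/10$, so $\Pr(g_t>0)\ge1/10$. Summing over the $(d-1)T_0$ rounds and using $\Delta\le9/N$ proves both bounds. $\square$

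## Appendix D: Proof of Theorem 4

By Lemma 2, the number of recorded rounds is at most
$$K_0=4dw_0^{-2}\log\big(1+4L^2/(\lambda w_0^2)\big)=O(N^2\nu^2d\,d_\delta\,\iota_\delta^2).$$
Consequently, for all $t$,
$$\log\det(V_t/\lambda)\le d\log\big(1+K_0L^2/(\lambda d)\big)\le Cd\,\iota_\delta\log(e/c_0).$$

Whether a round is recorded is decided before its noise is drawn. The confidence bound of [6, Theorem 2] therefore applies. With a union bound over the clients, it states that with probability at least $1-\delta$, for all $i$ and $t$,
$$\|\hat\theta_{i,t}-\theta_i\|_{V_t}\le\sigma\sqrt{2\log(N/\delta)+\log\det(V_t/\lambda)}+\sqrt\lambda S.$$

On this event, every unrecorded round satisfies
$$|\langle x_t,\hat\theta_{i,t}-\theta_i\rangle|\le C\sigma w_0\sqrt{d_\delta\iota_\delta\log(e/c_0)}=Cc_0\sqrt{\log(e/c_0)}\;\frac{q_{\min}}N .$$
For small enough $c_0$, this is at most $q_{\min}/(4N)$. The box then contains $v_t$ and has width at most $1/(2N)$. Its spread is at most $e^{1/N}<\Gamma_N$, so Theorem 1 gives $g_t\le0$. $\square$

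## Appendix E: Proof of Theorem 5

Put $\beta=1/\alpha$. For positive weights there is a unique NE [3]. All clients participate, because the marginal cost vanishes at zero. The NE is characterized by $Ps_i(1-s_i)=\alpha c_ir_i^\alpha$, and every positive share vector is induced by $a_i=s_i/r_i$. The output divided by $P^\beta$ is
$$F_\alpha(s,v)=\sum_iv_i\big(s_i(1-s_i)\big)^\beta .$$

Let $p$ and $X$ be the oracle's shares and normalized output. Its shares are proportional to individual outputs, so
$$v_i=X\psi(p_i),\qquad \psi(x)=x^{1-\beta}(1-x)^{-\beta}.$$
Since $\psi$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, the map $v\mapsto(X,p)$ is a homeomorphism. For equal shares,
$$\frac{F_\alpha(\mathbf 1/N,v)}X=\frac{\sum_i\psi(p_i)}{N\psi(1/N)}. \tag{8}$$
Differentiation gives
$$\psi''(x)=\frac{\beta\psi(x)}{(1-x)^2}\Big[2-(1-\beta)\Big(\frac1x-2\Big)^2\Big]. \tag{9}$$

*Sufficiency.* Suppose that $(1-\beta)(N-2)^2<2$. By (9), $\psi$ is convex near $1/N$. By (8) and Jensen's inequality, equal shares are safe on a neighborhood of every constant vector $v$.

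If $v$ is not constant, neither is $p$. The derivatives
$$\frac{\partial F_\alpha}{\partial s_i}(p,v)=\beta X\,\frac{1-2p_i}{1-p_i}$$
are then not all equal. Some contest therefore strictly beats the oracle at $v$, and by continuity it is safe near $v$.

These neighborhoods cover the compact set $[\ell,u]^N$. The Lebesgue number lemma supplies the required $\rho$.

*Necessity.* Suppose that $(1-\beta)(N-2)^2\ge2$. Consider any box with a constant vector in its interior. At that vector the oracle uses equal shares, which uniquely maximize the strictly concave function $F_\alpha(\cdot,v)$. Only equal shares can therefore be safe.

Keeping $X$ fixed, take $p=\mathbf 1/N+e\,(-2,1,1,0,\dots,0)$. For small $e>0$, the corresponding $v$ lies in the box, and
$$\sum_i\psi(p_i)-N\psi(1/N)=3\psi''(1/N)e^2-\psi'''(1/N)e^3+O(e^4).$$
By (9), either $\psi''(1/N)<0$, or $\psi''(1/N)=0$ and $\psi'''(1/N)>0$. In both cases the expression is negative for small $e$. By (8), equal shares are not safe, so the box has no safe contest. Such boxes can be arbitrarily narrow. $\square$
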